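\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem*{brouwer}{Brouwer's theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\petz}{\hat{\mathcal{E}}_{\gamma}}

\begin{document}

\title{A Short Proof of Prior Hacking for Positivity Improving Channels\\
in Classical and Quantum Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outcome of a Bayesian update depends on the prior. A theorem of Aw and Sidajaya says that, for a finite-dimensional quantum channel whose outputs all have full rank, a suitable prior makes the Petz update send any given evidence to any given conclusion. We prove this in a few lines, by applying Brouwer's theorem to the map that adds to the prior a small multiple of the error in the conclusion. The proof makes no analysis of the boundary of the state space, inverts no scaling step, and needs no normalisation. It covers all finite dimensions and states of every rank, and so closes a gap in the original argument beyond qubits. It also gives Hermitian Schr\"odinger bridges for these channels, with both potentials invertible exactly when the terminal state has full rank. A qubit example shows that such bridges need not be unique.
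\end{abstract}

\maketitle

\section{Introduction}

An agent who may choose a prior after seeing the data has great freedom in what to conclude. Aw and Sidajaya \cite{AS} call the use of this freedom \emph{prior hacking}. One is given a process $\E$, evidence $\omega$ and a desired conclusion $\rho$, and seeks a prior $\gamma$ whose Bayesian update $\petz[\omega]$ equals $\rho$.

Classically this is a matrix scaling problem, solvable for matrices with positive entries by Sinkhorn's theorem \cite{Sinkhorn,Idel}. In quantum theory the role of Bayes' rule is played by the Petz recovery map \cite{Petz,PB,SLB}. The main existence theorem of Aw and Sidajaya \cite[Theorem~4]{AS} states that prior hacking is always possible for a finite-dimensional channel that sends every state to a state of full rank. Their treatment of the Georgiou--Pavon conjecture on quantum Schr\"odinger bridges \cite{GP} rests on the proof of this theorem.

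That proof uses the no-retraction theorem, together with the behaviour of the update on the boundary of the Bloch ball. As written, it is complete only for qubits. The closest earlier arguments, due to Aubrun and Szarek \cite{AubrunSzarek} and to Friedland \cite{Friedland}, solve related scaling problems by applying Brouwer's theorem to a normalised Sinkhorn iteration.

Our proof is based on one identity. The Petz update has the form $\sqrt\gamma A_\gamma\sqrt\gamma$ with $A_\gamma$ bounded, and
\begin{equation*}
\gamma+\eps\big(\rho-\petz[\omega]\big)
=\sqrt\gamma\,(\id-\eps A_\gamma)\sqrt\gamma+\eps\rho .
\end{equation*}
The left side has unit trace, and for small $\eps>0$ the right side is positive. So this expression maps states to states, and any fixed point of it is a hacking prior.

Finding a zero of $f$ as a fixed point of $x+\eps f(x)$ is a standard device, familiar from the theory of inward maps \cite{HB}. That a classical posterior is at most a constant multiple of its prior is also well known \cite{DZ}. What we add is the observation that the operator form of this bound makes the device apply directly to the Petz map. Apart from elementary matrix analysis, we use only the following result \cite{Brouwer}. All the quantum arguments above use it too, since it is equivalent to the no-retraction theorem.

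\begin{brouwer}
A continuous map from a nonempty compact convex subset of a finite-dimensional real vector space into itself has a fixed point.
\end{brouwer}

Section~\ref{sec:classical} introduces the argument for stochastic matrices (Theorem~\ref{thm:classical}). Section~\ref{ssec:hacking}, which can be read on its own, proves the quantum theorem (Theorem~\ref{thm:quantum}) and compares the proof with earlier ones. Section~\ref{ssec:bridges} draws the consequences for Schr\"odinger bridges. Section~\ref{ssec:example} shows that Hermitian bridges need not be unique, answering a question left open in \cite{AS}. Section~\ref{sec:concl} concludes.

\section{Classical Setting}\label{sec:classical}

\subsection{The Classical Formalism}

Let $\Delta^{d-1}$ be the simplex of probability vectors with $d$ entries. A process is a $d'\times d$ column-stochastic matrix $\E$ with entries $\E(y|x)$. Given a prior $\gamma\in\Delta^{d-1}$ and evidence $q\in\Delta^{d'-1}$, the Bayesian update is
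\begin{equation}\label{eq:bayes}
\begin{aligned}
{[\petz q]}(x)&=\gamma(x)\,a_\gamma(x),\\
a_\gamma(x)&=\sum_y \frac{\E(y|x)\,q(y)}{[\E\gamma](y)} .
\end{aligned}
\end{equation}
The Bayes map $\petz$ is well defined when $\E\gamma$ has no zero entry, and $\petz q$ is then a probability vector.

\subsection{Classical Prior Hacking}

The following is Theorem~2 of \cite{AS}, where it is derived from matrix scaling. We prove it here to show the method in its commutative form.

\begin{theorem}\label{thm:classical}
For a stochastic matrix $\E$, these conditions are equivalent:
\begin{enumerate}
\item $\petz$ is well defined for every prior $\gamma$;
\item every entry of $\E$ is positive;
\item for all probability vectors $p,q$, some prior $\gamma$ satisfies $\petz q=p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $[\E\gamma](y)$ is an average of the entries in row $y$, and point masses pick out single entries. Hence (1) and (2) are equivalent. If (3) holds, taking $p$ and $q$ to be point masses at $x$ and $y$ in Eq.~\eqref{eq:bayes} forces $\E(y|x)>0$.

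Assume (2), and let $\eps$ be the smallest entry of $\E$. Then $[\E\gamma](y)\ge\eps$, so $\eps a_\gamma(x)\le1$. The vector
\begin{equation}
T(\gamma)=\gamma+\eps\,(p-\petz q)
\end{equation}
has entries $\gamma(x)(1-\eps a_\gamma(x))+\eps p(x)\ge0$, and they sum to one. Thus $T$ is a continuous self-map of $\Delta^{d-1}$. It has a fixed point by Brouwer's theorem, and there $\petz q=p$.
\end{proof}

In words, the prior always contains a fraction $\eps$ of its own update. The map $T$ takes this fraction out and puts in the same amount of the desired conclusion. If the exchange changes nothing, the update was already the desired conclusion.

\section{Quantum Setting}\label{sec:quantum}

\subsection{Quantum Prior Hacking}\label{ssec:hacking}

Let $\St_d$ be the set of $d\times d$ density matrices, a compact convex subset of the real vector space of Hermitian matrices. A linear map $\E:\mathds{C}^{d\times d}\to\mathds{C}^{d'\times d'}$ is \emph{positivity improving} if $\E[\gamma]\succ0$ for every $\gamma\in\St_d$. For a channel, meaning a completely positive trace-preserving map, this says that every output state has full rank.

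The adjoint of such a map is defined by $\Tr(X\E^\dagger[Y])=\Tr(\E[X]Y)$, and it preserves Hermiticity because $\E$ does. The Petz update of evidence $\omega\in\St_{d'}$ with prior $\gamma\in\St_d$ is
\begin{equation}\label{eq:petz}
\begin{aligned}
\petz[\omega]&=\sqrt\gamma\,A_\gamma\sqrt\gamma,\\
A_\gamma&=\E^\dagger\big[\E[\gamma]^{-1/2}\,\omega\,\E[\gamma]^{-1/2}\big].
\end{aligned}
\end{equation}
Theorem~4 of \cite{AS} is the case of the next theorem in which $\E$ is a channel and $d=d'$.

\begin{theorem}\label{thm:quantum}
Let $\E:\mathds{C}^{d\times d}\to\mathds{C}^{d'\times d'}$ be a positivity improving linear map. For all $\rho\in\St_d$ and $\omega\in\St_{d'}$, there is a $\gamma\in\St_d$ with $\petz[\omega]=\rho$.
\end{theorem}

\begin{proof}
Since $\E[\gamma]\succ0$, the Hermitian matrix $A_\gamma$ is a continuous function of $\gamma$ on the compact set $\St_d$. So there is an $\eps>0$ such that $\eps A_\gamma\preceq\id$ for all $\gamma\in\St_d$. Define the continuous map
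\begin{align}
T(\gamma)&=\gamma+\eps\big(\rho-\petz[\omega]\big)\label{eq:T1}\\
&=\sqrt\gamma\,(\id-\eps A_\gamma)\sqrt\gamma+\eps\rho .\label{eq:T2}
\end{align}
By Eq.~\eqref{eq:T2}, $T(\gamma)\succeq0$. By Eq.~\eqref{eq:T1}, $\Tr T(\gamma)=1$, because
\begin{equation*}
\Tr\petz[\omega]
=\Tr\big(\E[\gamma]\,\E[\gamma]^{-1/2}\omega\,\E[\gamma]^{-1/2}\big)=1 .
\end{equation*}
Thus $T$ maps $\St_d$ into itself. Brouwer's theorem gives a $\gamma$ with $T(\gamma)=\gamma$, and Eq.~\eqref{eq:T1} then reads $\petz[\omega]=\rho$.
\end{proof}

\subsubsection*{Comparison with Earlier Arguments}

The proof in \cite[Appendix~C\,3]{AS} notes that $\gamma\mapsto\petz[\omega]$ fixes every pure state. For a qubit, a point missed by this map would then give a retraction of the Bloch ball onto its boundary. The passage to higher dimensions identifies the boundary of $\St_d$ with the pure states.

For $d\ge3$, however, the boundary consists of all singular states, and these need not be fixed. For instance, take the qutrit channel $\E[X]=\frac12X+\frac16\Tr(X)\id$ and $\omega=\diag(1,0,0)$. The boundary prior $\diag(\frac12,\frac12,0)$ is updated to $\diag(\frac45,\frac15,0)$. One can repair the argument with a homotopy along the faces of $\St_d$ and a degree computation. In the proof above, the boundary needs no separate treatment.

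The method of Refs.~\cite{AubrunSzarek,Friedland} is to find a fixed point of a normalised scaling iteration. Aubrun and Szarek treat maximally mixed marginals. Friedland treats general marginals, but in our notation his fixed point solves $\sqrt{A_\gamma}\,\gamma\sqrt{A_\gamma}=\rho$, a different equation from $\sqrt\gamma A_\gamma\sqrt\gamma=\rho$.

That method can be adapted to Theorem~\ref{thm:quantum} by using the iteration in \cite[Algorithm~2]{AS}. Besides continuity, the trace identity and Brouwer's theorem, the adaptation takes three steps:
\begin{enumerate}
\item prove that $A=A_\gamma$ is invertible;
\item solve the quadratic equation $XAX=\rho$ by
\begin{equation*}
X=A^{-1/2}\big(A^{1/2}\rho A^{1/2}\big)^{1/2}A^{-1/2};
\end{equation*}
\item pass to $\gamma\mapsto X^2/\Tr X^2$, and show that the normalising constant is one at a fixed point.
\end{enumerate}
The map $T$ replaces all three by the boundedness of $A_\gamma$. It evaluates the update and never inverts any part of it.

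\subsubsection*{An Aside on Other Update Rules}

For this reason the argument does not depend on the formula for the Petz map. It applies to any continuous family of positive trace-preserving maps that return the prior when the evidence is what the prior predicts.

\begin{theorem}\label{thm:rules}
Let $\E:\mathds{C}^{d\times d}\to\mathds{C}^{d'\times d'}$ be a positivity improving channel. Let $\R_\gamma$ be positive trace-preserving linear maps in the reverse direction, depending continuously on $\gamma\in\St_d$, with $\R_\gamma[\E[\gamma]]=\gamma$. For all $\rho\in\St_d$ and $\omega\in\St_{d'}$, there is a $\gamma\in\St_d$ with $\R_\gamma[\omega]=\rho$.
\end{theorem}

\begin{proof}
By compactness there is an $\eps>0$ with $\E[\gamma]\succeq\eps\id\succeq\eps\omega$ for all $\gamma\in\St_d$. Then
\begin{equation*}
\gamma+\eps\big(\rho-\R_\gamma[\omega]\big)
=\R_\gamma\big[\E[\gamma]-\eps\omega\big]+\eps\rho
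\end{equation*}
is a state that depends continuously on $\gamma$. Apply Brouwer's theorem as before.
\end{proof}

\subsection{Quantum Schr\"odinger Bridges \& Prior Hacking}\label{ssec:bridges}

Given a channel $\E$ and states $\rho,\omega$, the Schr\"odinger system of Georgiou and Pavon \cite{GP} asks for potentials $\alpha,\beta$ and Hermitian matrices $\xi,\Xi$ such that
\begin{equation}\label{eq:system}
\begin{aligned}
\rho&=\alpha\,\xi\,\alpha^\dagger, & \omega&=\beta\,\E[\xi]\,\beta^\dagger,\\
\E^\dagger[\Xi]&=\alpha^\dagger\alpha, & \Xi&=\beta^\dagger\beta .
\end{aligned}
\end{equation}
A solution with $\alpha$ invertible defines the bridge
\begin{equation}\label{eq:bridge}
\F[X]=\beta\,\E\big[\alpha^{-1}X(\alpha^{-1})^\dagger\big]\beta^\dagger .
\end{equation}
The first row of Eq.~\eqref{eq:system} gives $\F[\rho]=\omega$. The second gives $\F^\dagger[\id]=\id$, so $\F$ is a channel.

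\subsubsection*{Hermitian Bridges \& the Georgiou--Pavon Conjecture}

Georgiou and Pavon conjectured that Eq.~\eqref{eq:system} is solvable for positivity improving channels, even with $\alpha,\beta\succeq0$. We call the resulting bridges \emph{Hermitian}. Friedland \cite{Friedland} proved solvability for full-rank states with general potentials. The Hermitian statement is Theorem~5 of \cite{AS}, obtained there by repeating the boundary argument. Since Theorem~\ref{thm:quantum} does not assume trace preservation, we can apply it to $\E^\dagger$ instead.

\begin{coro}\label{cor:herm}
For a positivity improving channel $\E$ and any states $\rho,\omega$, Eq.~\eqref{eq:system} has a solution with $\Xi$ a state, $\xi\succeq0$, $\alpha=\sqrt{\E^\dagger[\Xi]}\succ0$ and $\beta=\sqrt\Xi$. Every solution with $\alpha$ invertible has $\rank\beta=\rank\omega$.
\end{coro}

\begin{proof}
The map $\E^\dagger$ is positivity improving, because $\langle v|\E^\dagger[Y]|v\rangle=\Tr(\E[|v\rangle\langle v|]\,Y)>0$ for every unit vector $v$ and state $Y$. Apply Theorem~\ref{thm:quantum} to $\E^\dagger$, with evidence $\rho$ and conclusion $\omega$. We obtain a state $\Xi$ such that
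\begin{equation*}
\beta\,\E\big[\alpha^{-1}\rho\,\alpha^{-1}\big]\beta=\omega,
\end{equation*}
with $\alpha,\beta$ as stated. Setting $\xi=\alpha^{-1}\rho\,\alpha^{-1}$ solves Eq.~\eqref{eq:system}.

In any solution with $\alpha$ invertible, $\xi$ is nonzero and positive semidefinite. Hence $\E[\xi]\succ0$, and $\omega=\beta\E[\xi]\beta^\dagger$ has the same rank as $\beta$.
\end{proof}

Theorem~5 of \cite{AS} asserts that both potentials are invertible, without a rank condition on the states. By Corollary~\ref{cor:herm}, this can be achieved when $\omega$ has full rank, and cannot be achieved otherwise.

\subsubsection*{Inference-Consistent Bridges}

Aw and Sidajaya also associate a bridge with each hacking prior \cite[Theorem~6]{AS}. Theorem~\ref{thm:quantum} supplies such a prior whenever the channel is positivity improving. For completeness we give their result, with their computation in condensed form.

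\begin{theorem}\label{thm:duality}
Let $\E$ be a channel, let $\rho,\omega$ be full-rank states, and let $\gamma$ be a state with $\E[\gamma]\succ0$ and $\petz[\omega]=\rho$. Exactly one channel $\F$ satisfies both $\F[\rho]=\omega$ and $\hat\F_\rho=\petz$. It is the bridge \eqref{eq:bridge} with
\begin{equation}\label{eq:potentials}
\alpha=\sqrt\rho\,\gamma^{-1/2},\qquad \beta=\sqrt\omega\,\E[\gamma]^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
From $\rho=\sqrt\gamma A_\gamma\sqrt\gamma$ we see that $\gamma$ is invertible and that $A_\gamma=\alpha^\dagger\alpha$. Hence Eq.~\eqref{eq:system} holds with $\xi=\gamma$ and $\Xi=\beta^\dagger\beta$, and the bridge is a channel sending $\rho$ to $\omega$.

Write $\J_\sigma$ for the self-adjoint map $X\mapsto\sqrt\sigma X\sqrt\sigma$. For any channel with $\F[\rho]=\omega$, taking adjoints shows that $\hat\F_\rho=\petz$ is equivalent to
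\begin{equation*}
\J_\omega^{-1}\circ\F\circ\J_\rho=\J_{\E[\gamma]}^{-1}\circ\E\circ\J_\gamma .
\end{equation*}
The unique solution $\F$ is given by Eqs.~\eqref{eq:bridge} and \eqref{eq:potentials}.
\end{proof}

\subsection{A Notable Qubit Channel Case}\label{ssec:example}

For positive stochastic matrices, and for positivity improving channels with maximally mixed marginals, bridges can be found by a strict contraction in the Hilbert metric \cite{GP}. One might hope to replace Brouwer's theorem by such a contraction in general. This would make the solution unique, and the following example shows that it is not.

Consider the qubit channel
\begin{equation*}
\begin{aligned}
\E[X]&=\langle0|X|0\rangle\,\sigma_++\langle1|X|1\rangle\,\sigma_-,\\
\sigma_\pm&=\frac1{68}\begin{pmatrix}15&\pm28\\ \pm28&53\end{pmatrix}.
\end{aligned}
\end{equation*}
It is positivity improving because $15\cdot53>28^2$. Let $\rho=\id/2$ and $\omega=\frac1{60}\diag(41,19)$.

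For any $\beta\succ0$, the matrix $\alpha^2=\E^\dagger[\beta^2]$ is diagonal with entries $\Tr(\beta\sigma_\pm\beta)$. So Eq.~\eqref{eq:bridge} becomes
\begin{equation*}
\begin{aligned}
\F[X]&=\langle0|X|0\rangle\,\tau_++\langle1|X|1\rangle\,\tau_-,\\
\tau_\pm&=\frac{\beta\sigma_\pm\beta}{\Tr(\beta\sigma_\pm\beta)} .
\end{aligned}
\end{equation*}
This is a Hermitian bridge from $\rho$ to $\omega$ exactly when $\frac12(\tau_++\tau_-)=\omega$. The choice
\begin{equation*}
\beta=\frac1{\sqrt{12}}\begin{pmatrix}3&1\\1&1\end{pmatrix}
\end{equation*}
meets this condition, since it gives
\begin{align*}
\tau_+&=\frac1{240}\begin{pmatrix}178&105\\105&62\end{pmatrix},\\
\tau_-&=\frac1{240}\begin{pmatrix}150&-105\\-105&90\end{pmatrix}.
\end{align*}

Now let $Z=\diag(1,-1)$, so that $Z\sigma_\pm Z=\sigma_\mp$. Replacing $\beta$ by $Z\beta Z\succ0$ replaces $\tau_\pm$ by $Z\tau_\mp Z$, whose average is $Z\omega Z=\omega$. Since $Z\tau_-Z\ne\tau_+$, we have two distinct Hermitian bridges for the same $(\E,\rho,\omega)$.

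The same matrices show that hacking priors need not be unique. Take the qubit-to-qutrit channel $X\mapsto\sum_y\Tr(M_yX)|y\rangle\langle y|$, whose effects $M_y$ are
\begin{equation*}
\tfrac12\sigma_+,\qquad \tfrac12\sigma_-,\qquad \tfrac1{68}\diag(53,15).
\end{equation*}
These are positive definite and sum to $\id$, so the channel is positivity improving. With evidence $\diag(\frac12,\frac12,0)$, Eq.~\eqref{eq:petz} updates the prior $\beta^2$ to $\frac12(\tau_++\tau_-)$. By the symmetry above, it updates the different prior $Z\beta^2Z$ to the same state.

\section{Concluding Discussion}\label{sec:concl}

\subsubsection*{Bayes' Rule \& the Petz Recovery Map}

For positivity improving channels in finite dimensions, prior hacking has the same cause in the classical and quantum regimes. The update is continuous in the prior and is bounded by a fixed multiple of it. A small correction toward the desired conclusion therefore stays inside the state space, and Brouwer's theorem applies. Applying this result to the adjoint map gives Hermitian Schr\"odinger bridges.

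\subsubsection*{Avenues for Future Work}

Our proof establishes existence. It does not show that the iterates of $T$ converge, nor that the quantum iterations proposed in \cite{GP,AS} do. By Section~\ref{ssec:example}, any general convergence theorem must allow the limit to depend on the starting point. It would be useful to know which triples $(\E,\rho,\omega)$ have a unique hacking prior, and how hard it is to compute one in general.

\end{document}
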